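# A sharp comparison of white and deterministic noise in numerical differentiation on monotone Legendre classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery in $L_2(-1,1)$ of the derivative of a function from its noisy Fourier–Legendre coefficients. Lu, Naumova and Pereverzev found that, for power and exponential smoothness, white noise and square-integrable deterministic noise lead to error bounds of the same order. We turn this observation into a sharp non-asymptotic inequality. For balls of coefficients in a weighted $\ell_s$-norm, $2\le s\le\infty$, with any nondecreasing weight, the minimax root mean square error under white noise of intensity $\delta$ is at most the optimal error under deterministic noise of intensity $\pi\delta/2$. For Gaussian noise and equal intensities, the ratio of the two errors lies between $0.670\ldots$ and $\pi/2$. Both constants are best possible, and the upper bound fails without monotonicity. For derivatives of higher order we find the asymptotically best upper constant, and for exponential weights we find the exact asymptotics of both errors.

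**Keywords.** Numerical differentiation, Legendre polynomials, white noise, optimal recovery, minimax risk, sharp constants.

**2020 Mathematics Subject Classification.** 65D25, 41A44, 42C10, 62C20.

## 1 Introduction and overview of the results

Let $y$ be a function on $[-1,1]$ whose derivative $y^{(r)}$, $r\ge1$, is to be recovered from the data
$$y_\delta=y+\delta\xi ,\qquad \delta>0 .$$
The error is measured in the norm $\|\cdot\|$ of $L_2=L_2(-1,1)$. We write $P_k$ for the orthonormal Legendre polynomials and put $y_k=\langle y,P_k\rangle$, so the data are the numbers $y_k^\delta=y_k+\delta\xi_k$, $k\ge0$.

Two noise models are in common use. *Deterministic noise* is an arbitrary $\xi\in L_2$ with $\|\xi\|\le1$. *White noise* is a sequence of uncorrelated random variables $\xi_k$ with mean zero and variance one. It is *Gaussian* if the $\xi_k$ are independent and normal. White noise has infinite expected energy, and in trigonometric Hilbert scales it forces a worse power of $\delta$ in the error (see the discussion in [13]).

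We describe smoothness by the classes
$$W_s^\psi=\{y\in L_2:\ \|(\psi(k)y_k)_{k\ge0}\|_{\ell_s}\le1\},\qquad 1\le s\le\infty .$$
Throughout, $\sup\{\|y^{(r)}\|:y\in W_s^\psi\}$ is assumed finite. The index function $\psi$ is positive and, except in Example 5.6, nondecreasing. The symbol $c$ stands for positive absolute constants that may change from line to line.

For $r=1$ and $s=2$, Lu, Naumova and Pereverzev [13, Theorem 2.3] showed that the derivative of a suitable partial sum has, under white noise, the root mean square error
$$O(\delta^{(\mu-2)/\mu})\ \text{ for }\psi(k)=k^\mu,\ \mu>2,\qquad O(\delta\log^2\delta)\ \text{ for }\psi(k)=e^{hk},\ h>0. \tag{1.1}$$
These orders agree with the bounds for deterministic noise in [12], which extend earlier work of Zhao [22]. The authors of [13] attributed the agreement to correlations in the propagated noise and proposed it for further study.

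Later work on this method has mostly dealt with deterministic noise. Kyselov [11] treated all $r$, several norms, and $\psi(k)=\max\{1,k\}^\mu$ with $1\le s<\infty$. For the norms considered here and $\mu>2r-1/s+1/2$, the bound obtained there is
$$O\big(\delta^{(\mu-2r+1/s-1/2)/(\mu+1/s-1/2)}\big).$$
Exact orders of the optimal deterministic error for Chebyshev and Hermite expansions were found in [20, 21]. For random noise, exact constants are known for diagonal operators; see Pinsker [18] and, for a different model of random error, [9, 17]. Differentiation is not diagonal in the Legendre basis. For a linear *functional*, Donoho [3] proved that the Gaussian minimax risk and the optimal deterministic error agree up to small absolute factors. The trigonometric case shows that this principle does not extend to operators in general.

We prove a sharp principle of this kind for differentiation on $W_s^\psi$. Put
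$$e^{\rm det}(\delta)=\inf_{\mathcal A}\sup_{y\in W_s^\psi,\ \|\xi\|\le1}\|y^{(r)}-\mathcal A(y_\delta)\|,\qquad
e^{\rm G}(\delta)=\inf_{\mathcal A}\sup_{y\in W_s^\psi}\big(\mathbb E\|y^{(r)}-\mathcal A(y_\delta)\|^2\big)^{1/2}.$$
The methods $\mathcal A$ may be nonlinear. In the second formula they are measurable and the noise is Gaussian. Let $e^{\rm sum}(\delta)$ be defined like $e^{\rm G}(\delta)$, with the infimum restricted to the *summation methods*
$$D_wy_\delta=\sum_{k\ge r}w_ky_k^\delta P_k^{(r)},\qquad 0\le w_k\le1,\quad \sum_{k\ge r} w_k^2\|P_k^{(r)}\|^2<\infty .$$
Their risk is the same for every white noise, Gaussian or not:
$$\mathbb E\|y^{(r)}-D_wy_\delta\|^2=\|y^{(r)}-D_wy\|^2+\delta^2\sum_{k\ge r}w_k^2\|P_k^{(r)}\|^2. \tag{1.2}$$

Our main result, Theorem 3.4, says that for $r=1$, $2\le s\le\infty$, every nondecreasing $\psi$ and every $\delta>0$,
$$c_*\,e^{\rm det}(\delta)\le e^{\rm G}(\delta)\le e^{\rm sum}(\delta)\le e^{\rm det}\Big(\frac\pi2\delta\Big)\le\frac\pi2\,e^{\rm det}(\delta),\qquad c_*=0.670\ldots \tag{1.3}$$
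In contrast to (1.1), this compares the optimal errors themselves, and it requires neither a particular form of $\psi$ nor small $\delta$.

In Section 2 we construct a summation method that is exactly optimal for deterministic noise. In Section 3 we bound its variance under white noise and obtain (1.3). Section 4 gives an asymptotic version for every $r$, with a constant $\kappa_r$ in place of $\pi/2$. In Section 5 we show that $c_*$, $\pi/2$ and $\kappa_r$ are best possible and that monotonicity cannot be omitted. There we also sharpen the second bound in (1.1) to
$$e^{\rm G}(\delta)\sim e^{\rm sum}(\delta)\sim\frac{\delta\log^2\delta}{2h^2},\qquad \delta\to0,$$
and we find the order of all three errors for $r=1$, $1\le s\le2$ and arbitrary nondecreasing $\psi$.

## 2 An optimal summation method for deterministic noise

We use the notation
$$m_k=k+\tfrac12,\qquad \lambda_k=k(k+1),\qquad g_k=P_k^{(r)},\qquad G_{jk}=\langle g_j,g_k\rangle .$$
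Note that $\lambda_{k+1}-\lambda_{k-1}=4m_k$ and $\lambda_{-1}=\lambda_0=0$. The classical formula
$$P_k'=2\sqrt{m_k}\sum_{0\le j<k,\ k-j\text{ odd}}\sqrt{m_j}\,P_j \tag{2.1}$$
shows that $P_k'$ and $P_{k+2}'-P_k'$ have nonnegative Legendre coefficients, and that differentiation preserves this property. Hence
$$0\le G_{jk}\le G_{j,k+2}. \tag{2.2}$$
By parity, $G_{jk}=0$ when $j-k$ is odd.

Introduce the modulus of continuity
$$\omega(\varepsilon)=\sup\{\|y^{(r)}\|:\ y\in W_s^\psi,\ \|y\|\le\varepsilon\}.$$
If $\|y\|\le\varepsilon$, both $y$ and $-y$ can produce zero data under deterministic noise of intensity $\varepsilon$. This and the scaling $y\mapsto y/\kappa$ give
$$e^{\rm det}(\varepsilon)\ge\omega(\varepsilon),\qquad \omega(\kappa\varepsilon)\le\kappa\,\omega(\varepsilon)\quad(\kappa\ge1). \tag{2.3}$$

**Definition 2.1.** A sequence $w=(w_k)_{k\ge r}$ is *$a$-admissible* if $1\ge w_k\ge w_{k+2}\ge0$ for all $k\ge r$ and
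$$\sum_{k\ge r}w_k\langle q,g_k\rangle^2\le a\|q\|^2\qquad\text{for all }q\in L_2. \tag{2.4}$$

By duality, (2.4) is equivalent to $\|\sum\sqrt{w_k}\,x_kg_k\|^2\le a\sum x_k^2$ for all finitely supported $x$. Thus for admissible $w$ and $f\in L_2$ the series $D_wf$ converges in $L_2$, and its sum is the $r$-th derivative of $\sum_{k\ge r} w_kf_kP_k$.

For $s=2$ the next lemma is a form of the theorem of Melkman and Micchelli [15]. The use of Lagrange multipliers is standard in optimal recovery (see, e.g., [14]). The additional property we need is that the optimal weights are monotone for every $s\ge2$.

**Lemma 2.2.** *Let $r\ge1$, $2\le s\le\infty$ and $\varepsilon>0$. There are $a,b\ge0$ with $a\varepsilon^2+b\le\omega^2(\varepsilon)$ and an $a$-admissible sequence $w$ such that*
$$\|y^{(r)}-D_w(y+\eta)\|^2\le b+a\|\eta\|^2\qquad\text{for all }y\in W_s^\psi,\ \eta\in L_2. \tag{2.5}$$
*Consequently $e^{\rm det}(\varepsilon)=\omega(\varepsilon)$, and $D_w$ attains this error.*

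*Proof.* Fix $N\ge r$, and let all indices run from $r$ to $N$. By (2.2), the function
$$F(v)=\sum_{j,k}G_{jk}\sqrt{v_jv_k}$$
is concave on the orthant $v\ge0$. It is also homogeneous of degree one. Maximize it under the convex constraints
$$\sum_k v_k\le\varepsilon^2,\qquad \sum_k\psi(k)^sv_k^{s/2}\le1.$$
For $s=\infty$ the second constraint is replaced by $v_k\le\psi(k)^{-2}$ for each $k$. Write a maximizer as $v^*=(z_k^2)$ with $z_k\ge0$. Then $F(v^*)\le\omega^2(\varepsilon)$. The constraints hold strictly at $v=0$, so the Kuhn–Tucker theorem applies.

For $s<\infty$ it gives $a,b\ge0$, satisfying complementary slackness, such that $v^*$ maximizes
$$F(v)-a\sum_k v_k-\frac{2b}s\sum_k\psi(k)^sv_k^{s/2}$$
on the orthant. Put $\varphi_k=b\,\psi(k)^sz_k^{s-2}$, with $0^0=1$. Since $F$ is concave and the last sum is continuously differentiable, that sum may be replaced by its linearization at $v^*$. Thus $v^*$ maximizes
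$$F(v)-\sum_k(a+\varphi_k)v_k,\qquad v\ge0. \tag{2.6}$$
For $s=\infty$ the same conclusion holds directly, with $\varphi_k\ge0$ the multiplier of the constraint $v_k\le\psi(k)^{-2}$. In this case put $b=\sum\varphi_k\psi(k)^{-2}$.

By homogeneity the maximum of (2.6) is zero, and complementary slackness gives $F(v^*)=a\varepsilon^2+b$. For all real $x_k$ and all $y\in W_s^\psi$ we obtain
$$\Big\|\sum_k x_kg_k\Big\|^2\le\sum_k(a+\varphi_k)x_k^2,\qquad \sum_k\varphi_ky_k^2\le b. \tag{2.7}$$
The first inequality uses $G_{jk}\ge0$, and the second is Hölder's inequality. The first becomes an equality at $x=z$. Hence $z$ lies in the kernel of the positive semidefinite matrix $\operatorname{diag}(a+\varphi_k)-G$, that is,
$$(Gz)_k=(a+\varphi_k)z_k. \tag{2.8}$$

We claim that $\varphi_k\le\varphi_{k+2}$. For $s=2$ this is clear. Let $s>2$ and suppose that $\varphi_{k+2}<\varphi_k$. Then $z_k>0$ and $z_{k+2}\le z_k$. For finite $s$ this follows from the formula for $\varphi_k$. For $s=\infty$ it holds because $\varphi_k>0$ forces $z_k=1/\psi(k)$. Now (2.8) gives $(Gz)_{k+2}<(Gz)_k$, contradicting (2.2).

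By (2.7), $a+\varphi_k\ge G_{kk}>0$. Set $w_k=a/(a+\varphi_k)$ for $k\le N$ and $w_k=0$ for $k>N$. By the claim and (2.7), this sequence is $a$-admissible. Convexity of the square gives
$$\Big\|\sum_{k=r}^N\big((1-w_k)y_k-w_k\eta_k\big)g_k\Big\|^2
\le\sum_{k=r}^N(a+\varphi_k)\big((1-w_k)y_k^2+w_k\eta_k^2\big)\le b+a\|\eta\|^2 .$$

Finally, let $N\to\infty$ along a subsequence on which $a$, $b$ and every $w_k$ converge. Admissibility passes to the limit by Fatou's lemma. The polynomials $\sum_{k=r}^N((1-w_k)y_k-w_k\eta_k)P_k$ converge in $L_2$ by dominated convergence. The functional $f\mapsto\|f^{(r)}\|$ is lower semicontinuous on $L_2$, so (2.5) follows. Together with (2.3) it gives the last assertion. ∎

For $s=2$ the weights have the Tikhonov form $w_k=a/(a+b\psi(k)^2)$.

## 3 Sharp risk bounds in $L_2$

In view of (1.2) and (2.5), it remains to bound $\sum w_k^2G_{kk}$ by a multiple of $a$. We write $w$ as a mixture of truncations and test (2.4) against a family of functions drawn from the same mixture. For $n\ge r$ let
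$$I_n=\{k:\ r\le k\le n,\ n-k\text{ even}\},\qquad T_n=\sum_{k\in I_n}G_{kk}.$$

**Lemma 3.1.** *Let $r\ge1$, let $\|q_n\|\le1$ for $n\ge r$, and put $H(l,n)=\sum_{k\in I_l}\langle q_n,g_k\rangle^2$. Suppose that for some $\gamma,C\ge0$,*
$$2T_l\le\gamma\big(H(l,n)+H(n,l)\big)+C\qquad\text{whenever }l\in I_n. \tag{3.1}$$
*Then every $a$-admissible sequence satisfies $\sum_k w_k^2G_{kk}\le2\gamma a+C$.*

*Proof.* Truncation preserves admissibility, so we may assume that $w$ has finite support. Restrict all indices to one parity and put $p_n=w_n-w_{n+2}\ge0$. Then $w_k=\sum_{n\ge k}p_n$ and $\sum p_n\le1$. By (3.1) and (2.4),
$$\sum_kw_k^2G_{kk}=\sum_{l,n}p_lp_nT_{\min(l,n)}\le\gamma\sum_{l,n}p_lp_nH(l,n)+\frac C2
=\gamma\sum_np_n\sum_kw_k\langle q_n,g_k\rangle^2+\frac C2\le\gamma a+\frac C2 .$$
Adding the bounds for the two parities proves the lemma. ∎

In the rest of this section $r=1$. From (2.1),
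$$G_{jk}=\sqrt{m_jm_k}\,\min(\lambda_j,\lambda_k)\qquad(j-k\text{ even}). \tag{3.2}$$
Put $R_n=n^2+3n-1$. We have $R_n-R_{n-2}=4m_n$ and
$$T_n=\frac{n(n+1)(n+2)(n+3)}8,\qquad \sum_{k\in I_n}m_k\lambda_k^2=\frac23\,T_nR_n. \tag{3.3}$$
Indeed, the right-hand sides vanish at $n=-1,0$, and their increments from $n-2$ to $n$ are $m_n\lambda_n$ and $m_n\lambda_n^2$.

Let $\Lambda_n$ be the largest eigenvalue of $(G_{jk})_{j,k\in I_n}$. This eigenvalue problem is the classical $L_2$ Markov problem; see [7, 10, 19] and the survey [16]. Its characteristic polynomial is known, and the next bound can also be deduced from Schmidt's estimates [19]. We include a direct proof.

**Lemma 3.2.** *For all $n\ge1$ we have $T_n\le\frac{\pi^2}8\Lambda_n$.*

*Proof.* Since $T_1=\Lambda_1$, let $n\ge2$. The Bessel polynomials [8]
$$Y_N(z)=\sum_{j\ge0}\frac{(z/2)^j}{j!}\prod_{i=0}^{j-1}(\lambda_N-\lambda_i)$$
satisfy $Y_{-1}=Y_0=1$ and $Y_{N+1}=Y_{N-1}+2m_NzY_N$. For $t>0$ write $Y_N(\mathrm it)=A_N(t)+\mathrm iB_N(t)$ with real $A_N$, $B_N$. Then
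$$A_{N+1}=A_{N-1}-2tm_NB_N,\qquad B_{N+1}=B_{N-1}+2tm_NA_N .$$
Suppose that $A_{n+1}(t)=0$, and let $p=\sum_{k\in I_n}\sqrt{m_k}B_kP_k$. This polynomial is nonzero because $B_1=t$ and $B_2=3t$. Using (2.1) and summing the two recurrences, we get
$$p'=t^{-1}\sum_{0\le j<n,\ n-j\text{ odd}}\sqrt{m_j}A_jP_j,\qquad \langle p',P_k'\rangle=t^{-2}\sqrt{m_k}B_k\quad(k\in I_n).$$
So $t^{-2}$ is an eigenvalue, and $\Lambda_n\ge t^{-2}$. As $A_{n+1}(0)=1$, it suffices to show that $A_{n+1}(t_0)<0$ for $t_0=\pi/\sqrt{8T_n}$.

Put $L=\lambda_{n+1}\ge12$, so that $8T_n=L(L-2)$. Then
$$A_{n+1}(t_0)=\sum_{j\ge0}(-1)^j\chi_j\rho_j,\qquad \chi_j=\frac{(\pi/2)^{2j}}{(2j)!},\qquad \rho_j=\frac{\prod_{i=0}^{2j-1}(L-\lambda_i)_+}{L^j(L-2)^j}.$$
Here $\rho_0=\rho_1=1$, $0\le\rho_j\le1$, and
$$\rho_2\le\frac{L-12}{L-2}\le1-\frac{10}L,\qquad \rho_j\ge1-\frac1L\sum_{i<2j}\lambda_i\ge1-\frac{8j^3}{3L}.$$
Subtracting $\sum(-1)^j\chi_j=\cos(\pi/2)=0$, we find
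$$L\,A_{n+1}(t_0)\le-10\chi_2+\sum_{j\ge3}\frac83j^3\chi_j .$$
We have $10\chi_2>2.5$. The first term of the series is less than $1.51$, and consecutive terms have ratio less than $1/9$, so its sum is less than $1.7$. ∎

**Lemma 3.3.** *For $r=1$, every $a$-admissible sequence satisfies $\sum_k w_k^2G_{kk}\le\frac{\pi^2}4a$.*

*Proof.* We verify (3.1) with $\gamma=\pi^2/8$ and $C=0$. Let $(x_j)_{j\in I_n}$ be the positive unit eigenvector for $\Lambda_n$ given by Perron's theorem, and put $q_n=\Lambda_n^{-1/2}\sum x_jg_j$. Then $\|q_n\|=1$ and $H(n,n)=\Lambda_n$. The case $l=n$ is therefore Lemma 3.2.

By (3.2) and the eigenvalue equation, for every $k$ of the same parity as $n$,
$$\langle q_n,g_k\rangle=\sqrt{m_k}\,Q_n(\lambda_k),\qquad Q_n(u)=\sum_{j\in I_n}\beta_{n,j}\min(\lambda_j,u),\qquad \beta_{n,j}=\frac{m_jQ_n(\lambda_j)}{\Lambda_n}>0 .$$
The function $Q_n$ is nondecreasing and is constant for $u\ge\lambda_n$, while $Q_n(u)/u$ is nonincreasing. In particular, $\beta_{n,j}$ increases with $j$.

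Let $l\in I_n$ with $l<n$, and put $\bar Q=Q_l(\lambda_l)$. Then
$$H(n,l)=\Lambda_l+\bar Q^2\sum_{k\in I_n,\,k>l}m_k=\Lambda_l+\bar Q^2\,\frac{R_n-R_l}4. \tag{3.4}$$
If $l\le2$, then $T_l=\Lambda_l=m_l\bar Q^2$. So (3.4) gives $H(n,l)\ge2T_l$, which implies (3.1).

Now let $l\ge3$, and let $i\in\{1,2\}$ be the least element of $I_l$. Put $B=\sum_j\beta_{l,j}$. We have $\beta_{l,i}\le B/2$, and $\lambda_j\ge3\lambda_i$ for the other $j\in I_l$. Therefore
$$\bar Q\ge\lambda_i(3B-2\beta_{l,i})\ge2\lambda_iB=2Q_l(\lambda_i).$$
Since $m_i\le R_i$, it follows that
$$\Lambda_l=\sum_{k\in I_l}m_kQ_l(\lambda_k)^2\le\bar Q^2\Big(\frac{m_i}4+\frac{R_l-R_i}4\Big)\le\bar Q^2\,\frac{R_l}4 .$$
Inserting this in (3.4) and applying Lemma 3.2, we obtain
$$\gamma H(n,l)\ge\gamma\Lambda_l\frac{R_n}{R_l}\ge T_l\frac{R_n}{R_l}. \tag{3.5}$$

To bound $H(l,n)$, average the nonincreasing sequence $(Q_n(\lambda_k)/\lambda_k)^2$ with the weights $m_k\lambda_k^2$. Its average over $I_l$ is at least its average over $I_n$. By (3.3) and Lemma 3.2,
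$$\gamma H(l,n)\ge\gamma\Lambda_n\frac{T_lR_l}{T_nR_n}\ge T_l\frac{R_l}{R_n}. \tag{3.6}$$
The sum of (3.5) and (3.6) is at least $2T_l$. Thus (3.1) holds, and Lemma 3.1 applies. ∎

The lower constant comes from a scalar problem. With $Z$ standard normal, define
$$c_*^2=\inf_{\hat\theta}\sup_{|\theta|\le1}\mathbb E\big(\hat\theta(\theta+Z)-\theta\big)^2 .$$
Casella and Strawderman [2] proved that the symmetric prior on $\{-1,1\}$ is least favourable here. Hence $c_*^2=e^{-1/2}\,\mathbb E(1/\cosh Z)=0.449\ldots$ We can now prove the main result.

**Theorem 3.4.** *Let $r=1$, $2\le s\le\infty$, and let $\psi$ be nondecreasing. Then for every $\delta>0$,*
$$c_*\,e^{\rm det}(\delta)\le e^{\rm G}(\delta)\le e^{\rm sum}(\delta)\le e^{\rm det}\Big(\frac\pi2\delta\Big)\le\frac\pi2\,e^{\rm det}(\delta).$$
*The bound $e^{\rm det}(\pi\delta/2)$ is achieved, for every white noise, by a summation method that is optimal for deterministic noise of intensity $\pi\delta/2$.*

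*Proof.* Apply Lemma 2.2 with $\varepsilon=\pi\delta/2$. By (1.2), (2.5) with $\eta=0$, and Lemma 3.3,
$$\mathbb E\|y'-D_wy_\delta\|^2\le b+\frac{\pi^2}4a\delta^2\le\omega^2(\pi\delta/2),\qquad y\in W_s^\psi .$$
Since $e^{\rm det}=\omega$, this is the third inequality. The fourth follows from (2.3), and the second holds by definition.

For the first we use a one-dimensional subproblem, as in [3]. Take $y\in W_s^\psi$ with $0<\|y\|\le\delta$, and consider the functions $\theta y$, $|\theta|\le1$. A sufficient statistic is $\theta+(\delta/\|y\|)Z$, whose noise level is at least one. Projecting an estimator onto the span of $y^{(r)}$ does not increase its error. Hence $e^{\rm G}(\delta)\ge c_*\|y^{(r)}\|$, and
$$e^{\rm G}(\delta)\ge c_*\,\omega(\delta). \tag{3.7}$$
This last argument is valid for all $r\ge1$ and $1\le s\le\infty$. ∎

## 4 Risk bounds for derivatives of higher order

For general $r$ we verify (3.1) through a scaling limit. Let $V$ be the Volterra operator
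$$(Vf)(x)=\int_0^1K(x,u)f(u)\,du,\qquad K(x,u)=\frac{(u-x)^{r-1}}{(r-1)!}\,\mathbf 1_{\{x<u\}},$$
on $L_2(0,1)$. Denote its singular values by $\nu_1\ge\nu_2\ge\dots$, and put
$$\tau^2=\sum_i\nu_i^2=\frac1{2r(2r-1)((r-1)!)^2},\qquad \kappa_r=\frac{\sqrt2\,\tau}{\nu_1}.$$
For $r=1$ we have $\nu_1=2/\pi$, so $\kappa_1=\pi/2$. For $r=2$ we have $\nu_1=\beta^{-2}$, where $\beta=1.8751\ldots$ is the least positive root of $\cos\beta\cosh\beta=-1$. Thus $\kappa_2=\beta^2/\sqrt6=1.435\ldots$

Let $\sigma_1(n)\ge\sigma_2(n)\ge\dots$ be the singular values of $p\mapsto p^{(r)}$ on the polynomials of degree at most $n$, with the $L_2$-norm. Put
$$\alpha_n=(\lambda_{n+1}/2)^r\sim2^{-r}n^{2r}.$$
The method of the next lemma, which replaces matrices by step kernels, was used for Markov-type inequalities by Böttcher and Dörfler [1].

**Lemma 4.1.** *As $n\to\infty$, we have $T_n\sim\tau^2\alpha_n^2$. For each fixed $i$, both $\sigma_{2i-1}(n)/\alpha_n$ and $\sigma_{2i}(n)/\alpha_n$ tend to $\nu_i$.*

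*Proof.* The coefficient $\langle g_k,P_j\rangle$ vanishes unless $j<k$ and $k-j-r$ is even. In that case
$$\langle g_k,P_j\rangle=2^{2-r}\sqrt{m_jm_k}\Big(\frac{(k^2-j^2)^{r-1}}{(r-1)!}+O(k^{2r-3})\Big), \tag{4.1}$$
uniformly in $j$. For $r=1$ this is (2.1), with no remainder. The step from $r$ to $r+1$ follows from (2.1) and the Riemann sum estimate
$$\sum_{j<i<k,\ i-j\text{ odd}}m_i\frac{(k^2-i^2)^{r-1}}{(r-1)!}=\frac{(k^2-j^2)^r}{4\,r!}+O(k^{2r-1}).$$

For given $n$ let $J_k=(\lambda_{k-1}/\lambda_{n+1},\lambda_{k+1}/\lambda_{n+1}]$, so that $|J_k|=4m_k/\lambda_{n+1}$. The intervals with $k\ge0$ of a fixed parity partition $(0,\infty)$. For $k\equiv n$ and $j\equiv n-r\pmod 2$, define
$$K_n(x,u)=\frac{\langle g_k,P_j\rangle}{\alpha_n\sqrt{|J_j||J_k|}},\qquad (x,u)\in J_j\times J_k .$$
By (4.1), these kernels are uniformly bounded on $(0,3)^2$ and converge to $K$ off the diagonal. Hence
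$$K_n\to K\quad\text{in }L_2((0,3)^2). \tag{4.2}$$

The operator with kernel $\alpha_nK_n$ on $(0,1)^2$ has the same nonzero singular values as $r$-fold differentiation on the polynomials of degree at most $n$ and of the parity of $n$. Convergence in the Hilbert–Schmidt norm gives $T_n\sim\tau^2\alpha_n^2$ and the convergence of each normalized singular value. The other parity corresponds to $n-1$ and has the same limits. The two parities have orthogonal ranges, which completes the proof. ∎

**Lemma 4.2.** *For every $\kappa>\kappa_r$ there is $C=C(r,\kappa)$ such that every $a$-admissible sequence satisfies $\sum_k w_k^2G_{kk}\le\kappa^2a+C$.*

*Proof.* Since $K\ge0$, there is a unit function $q\ge0$ with $VV^*q=\nu_1^2q$. Extend it by zero to $(0,\infty)$, and put
$$Q(u)=\int_0^\infty K(x,u)q(x)\,dx,\qquad \Gamma(t)=\int_0^tQ(u)^2\,du .$$
Then $\Gamma(1)=\nu_1^2$, and $Q$ is nonnegative and nondecreasing. The identity $\nu_1^2q=VQ$ on $(0,1)$ shows that $q$ is nonincreasing. Therefore
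$$u^{-r}Q(u)=\int_0^1\frac{(1-x)^{r-1}}{(r-1)!}\,q(ux)\,dx$$
is nonincreasing as well. These two monotonicity properties of $Q$ give
$$\Gamma(t)\ge t\nu_1^2,\qquad \Gamma(1/t)\ge t^{-2r-1}\nu_1^2\qquad(t\ge1). \tag{4.3}$$

With the intervals $J_j$ associated with $n$, define
$$q_n=\sum_{j\equiv n-r\ (\mathrm{mod}\ 2)}|J_j|^{-1/2}\Big(\int_{J_j}q\Big)P_j .$$
Then $\|q_n\|\le1$ by Bessel's inequality. For any $l\ge r$ of the same parity as $n$,
$$H(l,n)=\alpha_n^2\int_0^{\lambda_{l+1}/\lambda_{n+1}}\Big(\int_0^1K_n(x,u)q(x)\,dx\Big)^2du .$$

Let $l\in I_n$ and $t=\lambda_{n+1}/\lambda_{l+1}\ge1$. If $t\le3$, then (4.2) and (4.3) give, uniformly in $n$ as $l\to\infty$,
$$\frac{H(l,n)+H(n,l)}{\alpha_l^2}=t^{2r}\Gamma(1/t)+\Gamma(t)+o(1)\ge\Big(\frac1t+t\Big)\nu_1^2+o(1)\ge2\nu_1^2+o(1).$$
If $t>3$ and $l$ is large, there is $n'\in I_n$ with $2\le\lambda_{n'+1}/\lambda_{l+1}\le3$. Then
$$H(n,l)\ge H(n',l)\ge\alpha_l^2\big(2\nu_1^2+o(1)\big).$$
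Now $T_l\sim\tau^2\alpha_l^2$ and $\kappa^2\nu_1^2>2\tau^2$. Hence (3.1) holds with $\gamma=\kappa^2/2$ and $C=0$ for all $l$ greater than some $l_0=l_0(r,\kappa)\ge r$. It holds for every $l$ with $C=2\max_{l\le l_0}T_l$, and Lemma 3.1 applies. ∎

**Theorem 4.3.** *Let $r\ge1$ and $\kappa>\kappa_r$. There is $C=C(r,\kappa)$ such that for all $2\le s\le\infty$, all nondecreasing $\psi$ and all $\delta>0$,*
$$c_*^2\,e^{\rm det}(\delta)^2\le e^{\rm G}(\delta)^2\le e^{\rm sum}(\delta)^2\le e^{\rm det}(\kappa\delta)^2+C\delta^2 .$$
*In particular, for each such class,*
$$\limsup_{\delta\to0}\frac{e^{\rm sum}(\delta)}{e^{\rm det}(\delta)}\le\kappa_r. \tag{4.4}$$

*Proof.* Repeat the proof of Theorem 3.4 with $\varepsilon=\kappa\delta$, using Lemma 4.2 in place of Lemma 3.3. For (4.4), use (2.3) and the fact that $\omega(\delta)/\delta\to\infty$. The latter holds because $\omega(\delta)\ge\delta\sigma_1(n)$ whenever $\delta\psi(n)\le1$. ∎

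## 5 Sharpness of the constants. Examples

### 5.1 Exponential index functions

Let $S_ny=\sum_{k\le n}y_kP_k$.

**Lemma 5.1.** *Let $2\le s\le\infty$ and $1\le d\le n+1-r$. Then*
$$e^{\rm G}(\delta)^2\ge\frac{\delta^2\sum_{i\le d}\sigma_i(n)^2}{1+\pi^2d\,\delta^2\psi(n)^2},\qquad
e^{\rm det}(\delta)\le\delta\sigma_1(n)+\sup_{y\in W_s^\psi}\|(y-S_ny)^{(r)}\| .$$

*Proof.* The second bound is given by the method $(S_ny_\delta)^{(r)}$.

For the first, let $v_1,\dots,v_d$ be orthonormal singular polynomials, so that the $v_i^{(r)}$ are orthogonal with norms $\sigma_i(n)$. Put $\ell=1/(\sqrt d\,\psi(n))$. Since $s\ge2$, the function $\sum\theta_iv_i$ belongs to $W_s^\psi$ whenever all $|\theta_i|\le\ell$.

Let the $\theta_i$ be independent with density $\ell^{-1}\cos^2(\pi\theta/(2\ell))$ on $[-\ell,\ell]$. This density has Fisher information $\pi^2/\ell^2$. The data reduce to the independent observations $\theta_i+\delta Z_i$, with $Z_i$ standard normal. By the van Trees inequality [4], every estimator of $\theta_i$ has Bayes risk at least $(\delta^{-2}+\pi^2\ell^{-2})^{-1}$. After projection onto the span of the $v_i^{(r)}$, the loss is $\sum\sigma_i(n)^2(\hat\theta_i-\theta_i)^2$. This gives the bound. ∎

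For analytic classes the variance typically dominates the bias; see, e.g., [5, 6]. This makes them extremal in our comparison.

**Theorem 5.2.** *Let $r\ge1$, $2\le s\le\infty$ and $\psi(k)=e^{hk}$, $h>0$. As $\delta\to0$,*
$$e^{\rm G}(\delta)\sim e^{\rm sum}(\delta)\sim\kappa_r\,e^{\rm det}(\delta)\sim\frac{\delta\,\big(h^{-1}\log(1/\delta)\big)^{2r}}{2^r(r-1)!\sqrt{r(2r-1)}} .$$
*Hence, for each such $s$, the constants $\pi/2$ in Theorem 3.4 and $\kappa_r$ in (4.4) cannot be decreased, even for Gaussian noise and nonlinear methods.*

*Proof.* Put $n_\delta=h^{-1}\log(1/\delta)$ and $\Delta=2^{-r}\delta n_\delta^{2r}$, and fix $0<\epsilon<1$.

For $n=\lfloor(1-\epsilon)n_\delta\rfloor$ we have $\delta\psi(n)\to0$. Apply Lemmas 5.1 and 4.1 with $d$ fixed, and then let $d\to\infty$ and $\epsilon\to0$. This gives
$$\liminf_{\delta\to0} e^{\rm G}(\delta)/\Delta\ge\sqrt2\,\tau .$$
For $n=\lceil(1+\epsilon)n_\delta\rceil$, the remainder in the second bound of Lemma 5.1 is at most $\sum_{k>n}e^{-hk}\|g_k\|$. This is $o(\delta)$, because $\|g_k\|$ grows polynomially. Letting $\epsilon\to0$, we get
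$$\limsup_{\delta\to0} e^{\rm det}(\delta)/\Delta\le\nu_1 .$$
Since $e^{\rm G}\le e^{\rm sum}$ and $\kappa_r\nu_1=\sqrt2\tau$, these two bounds and (4.4) give all the equivalences. By (2.3), they also rule out a smaller constant inside the argument of $e^{\rm det}$. ∎

### 5.2 General and power index functions

From now on $r=1$. By (3.2), $G_{jk}\le c\,(jk)^{3/2}\,j/k$ for $1\le j\le k$. Put $u_i=\sum_{2^i\le k<2^{i+1}}k^{3/2}|y_k|$. Then for $1\le s\le2$,
$$\|y'\|^2\le c\sum_{i,i'}2^{-|i-i'|}u_iu_{i'}\le c\sum_iu_i^2\le c\,\big\|(k^{5/2-1/s}y_k)_{k\ge1}\big\|_{\ell_s}^2. \tag{5.1}$$
The last step uses Hölder's inequality on each block and the embedding $\ell_s\subset\ell_2$. The bound extends from polynomials to all $y\in L_2$ by lower semicontinuity.

**Proposition 5.3.** *Let $r=1$, $1\le s\le2$, and let $\psi$ be nondecreasing. For every $\delta>0$, each of $e^{\rm det}(\delta)$, $e^{\rm G}(\delta)$ and $e^{\rm sum}(\delta)$ lies between two positive absolute multiples of*
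$$\Theta(\delta)=\sup_{k\ge1}k^2\min\Big\{\delta,\frac{k^{1/2-1/s}}{\psi(k)}\Big\}.$$

*Proof.* The function $\phi(k)=k^{1/s-1/2}\psi(k)$ is nondecreasing. For $n\ge1$ and $t=\min\{\delta,1/\phi(n)\}$, the polynomial $y=tn^{-1/2}\sum_{k=1}^nP_k$ belongs to $W_s^\psi$ and has $\|y\|\le\delta$. By (3.2), $\|y'\|\ge ctn^2$. Thus $\omega(\delta)\ge c\,\Theta(\delta)$, and the lower bounds follow from (2.3) and (3.7).

In particular $\Theta(\delta)$ is finite, so $\phi$ is unbounded. Let $n$ be the largest index with $\phi(n)\le1/\delta$, or $n=0$ if there is none. By (5.1), for $y\in W_s^\psi$,
$$\|(y-S_ny)'\|\le c\sup_{k>n}k^2/\phi(k)\le c\,\Theta(\delta).$$
In either model, the noise error of $(S_ny_\delta)'$ is at most $\delta(\sum_{k\le n}G_{kk})^{1/2}\le c\,\delta n^2\le c\,\Theta(\delta)$. ∎

For $s=2$, the errors therefore tend to zero exactly when $\psi(k)/k^2\to\infty$. The estimate in [13, Lemma 2.1] needs the stronger condition $\int^\infty t^3\psi(t)^{-2}dt<\infty$. For example, it does not cover $\psi(k)=(k+2)^2\log^\alpha(k+2)$ with $0<\alpha\le1/2$, where Proposition 5.3 gives the exact order $\log^{-\alpha}(1/\delta)$.

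The constant $\pi/2$ is also sharp within the power scale of (1.1).

**Proposition 5.4.** *Let $r=1$, $s=2$ and $\psi(k)=\max\{1,k\}^\mu$. The lower and upper limits of $\delta^{-(\mu-2)/\mu}e^{\rm G}(\delta)$ as $\delta\to0$ both tend to $1/2$ as $\mu\to\infty$. Those of $\delta^{-(\mu-2)/\mu}e^{\rm det}(\delta)$ both tend to $1/\pi$.*

*Proof.* Lemmas 5.1 and 4.1 with $n=\lfloor(\mu\delta)^{-1/\mu}\rfloor$ and $d=2\lceil\mu\rceil$ give
$$\liminf_{\delta\to0}\delta^{-(\mu-2)/\mu}e^{\rm G}(\delta)\ge\mu^{-2/\mu}\Big(\frac{\frac12\sum_{i\le d/2}\nu_i^2}{1+\pi^2d/\mu^2}\Big)^{1/2}.$$
By (5.1), $\|(y-S_ny)'\|\le cn^{2-\mu}$ on the class. The choice $n=\lceil(\mu/\delta)^{1/\mu}\rceil$ therefore gives
$$\limsup_{\delta\to0}\delta^{-(\mu-2)/\mu}e^{\rm det}(\delta)\le\mu^{2/\mu}\Big(\frac1\pi+\frac c\mu\Big).$$
The right-hand sides tend to $1/2$ and $1/\pi$. The two remaining bounds follow from $e^{\rm G}\le\frac\pi2e^{\rm det}$. ∎

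### 5.3 The lower constant and the role of monotonicity

**Example 5.5.** The constant $c_*$ in Theorem 3.4 cannot be increased. Fix $\delta$ and $M\ge1/\delta$. Let $\psi(0)=\psi(1)=1/\delta$ and $\psi(k)=Me^k$ for $k\ge2$. Then $\delta P_1\in W_s^\psi$, so $e^{\rm det}(\delta)\ge\delta\|P_1'\|$. Estimating $y_1$ by the scalar minimax rule and all other coefficients by zero gives
$$e^{\rm G}(\delta)\le c_*\delta\|P_1'\|+c/M.$$
Hence $e^{\rm G}(\delta)/e^{\rm det}(\delta)\to c_*$ as $M\to\infty$.

**Example 5.6.** Without monotonicity of $\psi$, the ratio $e^{\rm G}/e^{\rm det}$ is unbounded, already for $r=1$ and $s=2$. Fix $N\ge1$. For $3N\le i\le4N$ choose $8^{4N-i}$ integers in $[2^i,2^{i+1})$, and let $E$ be the set of all chosen integers. Put $\delta=|E|^{-1/2}$. Let $\psi=1$ on $E$ and $\psi(k)=e^k/\delta$ elsewhere.

By (5.1) and the Cauchy–Schwarz inequality on each block, $\|p'\|^2\le c\,8^{4N}\|p\|^2$ on the span of $\{P_k:k\in E\}$. Differentiating the projection of the data onto this span gives $e^{\rm det}(\delta)^2\le c\,8^{4N}\delta^2$. On the other hand, the proof of Lemma 5.1, applied to this span with $d=|E|$, gives
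$$e^{\rm G}(\delta)^2\ge\frac{\delta^2}{1+\pi^2}\sum_{k\in E}G_{kk}\ge\frac{(N+1)\,8^{4N}\delta^2}{1+\pi^2},$$
because $G_{kk}\ge k^3$. Thus $e^{\rm G}(\delta)/e^{\rm det}(\delta)\ge c\sqrt N$.

The correlations pointed out in [13] therefore do not by themselves make white noise harmless. They do so together with the monotonicity of $\psi$, which enters Lemma 3.1 through the monotonicity of the optimal weights.

Three questions are not settled here: the best comparison constant for $1\le s<2$, whether Theorem 4.3 holds with $\kappa=\kappa_r$ and $C=0$ for $r\ge2$, and the exact asymptotic constant of $e^{\rm G}$ for a fixed power $\mu$.

## Bibliography

[1] A. Böttcher and P. Dörfler, Weighted Markov-type inequalities, norms of Volterra operators, and zeros of Bessel functions, *Math. Nachr.* **283** (2010), 40–57.

[2] G. Casella and W. E. Strawderman, Estimating a bounded normal mean, *Ann. Statist.* **9** (1981), 870–878.

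[3] D. L. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* **22** (1994), 238–270.

[4] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.

[5] G. K. Golubev and B. Y. Levit, Asymptotically efficient estimation for analytic distributions, *Math. Methods Statist.* **5** (1996), 357–368.

[6] G. K. Golubev, B. Y. Levit and A. B. Tsybakov, Asymptotically efficient estimation of analytic functions in Gaussian noise, *Bernoulli* **2** (1996), 167–181.

[7] E. Hille, G. Szegő and J. D. Tamarkin, On some generalizations of a theorem of A. Markoff, *Duke Math. J.* **3** (1937), 729–739.

[8] H. L. Krall and O. Frink, A new class of orthogonal polynomials: the Bessel polynomials, *Trans. Amer. Math. Soc.* **65** (1949), 100–115.

[9] K. Yu. Krivosheev, On optimal recovery of values of linear operators from information known with a stochastic error, *Sb. Math.* **212** (2021), 1588–1607.

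[10] A. Kroó, On the exact constant in the $L_2$ Markov inequality, *J. Approx. Theory* **151** (2008), 208–211.

[11] M. Kyselov, Error analysis of truncation Legendre method for solving numerical differentiation, *J. Appl. Numer. Anal.* **3** (2025), 88–101.

[12] S. Lu, V. Naumova and S. V. Pereverzev, Numerical differentiation by means of Legendre polynomials in the presence of square summable noise, RICAM Report 2012-15, 2012.

[13] S. Lu, V. Naumova and S. V. Pereverzev, Legendre polynomials as a recommended basis for numerical differentiation in the presence of stochastic white noise, *J. Inverse Ill-Posed Probl.* **21** (2013), 193–216.

[14] G. G. Magaril-Il'yaev and K. Yu. Osipenko, Optimal recovery of functions and their derivatives from Fourier coefficients prescribed with an error, *Sb. Math.* **193** (2002), 387–407.

[15] A. A. Melkman and C. A. Micchelli, Optimal estimation of linear operators in Hilbert spaces from inaccurate data, *SIAM J. Numer. Anal.* **16** (1979), 87–105.

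[16] G. V. Milovanović, On the Markov extremal problem in the $L^2$-norm with the classical weight functions, arXiv:2111.01094, 2021.

[17] K. Yu. Osipenko, Optimal recovery of linear operators from information of random functions, arXiv:2405.11363, 2024.

[18] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Probl. Inf. Transm.* **16** (1980), 120–133.

[19] E. Schmidt, Über die nebst ihren Ableitungen orthogonalen Polynomensysteme und das zugehörige Extremum, *Math. Ann.* **119** (1944), 165–204.

[20] Y. V. Semenova and S. G. Solodky, On optimal recovery and information complexity in numerical differentiation and summation, arXiv:2405.20020, 2024.

[21] S. G. Solodky and Y. A. Volynets, Recovery of derivatives from noisy Fourier–Hermite coefficients: phase diagram and information complexity, arXiv:2612.22362, 2026.

[22] Z. Zhao, A truncated Legendre spectral method for solving numerical differentiation, *Int. J. Comput. Math.* **87** (2010), 3209–3217.
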